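# MODEL SELECTION AND PREDICTION: EXACT CONDITIONS IN NORMAL REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Speed and Yu (1993) gave sufficient conditions for a selection rule in normal regression to achieve two lower bounds on prediction error, one with refitting and one without. We replace these by necessary and sufficient conditions. With refitting, we show that at almost every parameter the accumulated risk of any predictor equals that of least squares in the true model plus the accumulated squared distance between the two predictors, up to a remainder of iterated logarithm type. This characterizes the rules achieving Rissanen's bound. Without refitting, we find the exact lower bound over all selection rules and determine when it agrees with that of Speed and Yu. We also obtain the exact underfitting exponent and overfitting rate of the accumulated prediction error (APE) criterion, and the accumulated risk of FPE up to a bounded term. APE and BIC are shown to reach both values whenever the errors are i.i.d. with finite variance.

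*Key words and phrases:* Model selection, prediction lower bound, accumulated prediction error, BIC, FPE, overfit and underfit probability, superefficiency.

## 1. Introduction

This paper asks how often a selection rule may choose the wrong regression model without losing predictive efficiency. Let $p_n^-$ and $p_n^+$ be its underfitting and overfitting probabilities at sample size $n$. Speed and Yu (1993, Theorem 2.1) proved that the lower bound of Rissanen (1986) for prediction with refitting is achieved if

$$p_n^-=O(n^{-2}(\log n)^{-c}),\qquad p_n^+=O((\log n)^{-\alpha}),\qquad c>1,\ \alpha>2. \tag{1.1}$$

Without refitting, they proved a lower bound under restrictions on the rule or the design. They showed that it is achieved if $p_n^-=o(n^{-2})$ and $p_n^+\to0$.

We show in Section 2 that both problems are governed by

$$q_n=np_n^-+p_n^+ .$$

Roughly, the bound without refitting is achieved exactly when $q_n\to0$, and the bound with refitting exactly when $q_n\to0$ in logarithmic mean. Thus a full power of $n$ is removed from the underfitting condition, no rate is needed for overfitting, and no further weakening is possible. Section 3 gives exact results for APE and FPE, which also correct two statements of Speed and Yu. Section 4 discusses the scope of the results, and Section 5 contains the proofs.

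Almost-everywhere bounds of Rissanen's type were developed further by Barron and Hengartner (1998) and Ploberger and Phillips (2003). The principle that two efficient forecasters must agree is called Jeffreys's law by Dawid (1984). Pathwise versions for point prediction are due to Skouras and Dawid (1998) and Vovk (2006), the latter with a remainder of order $n^{1/2}$ for bounded observations. Our Theorem 2.1 is a version for expected risk, with a remainder small enough to resolve both the $\log n$ term and bounded excess risk. On the side of selection rules, Wei (1992) obtained almost sure expansions of APE. Ing (2007) gave sufficient conditions for efficiency after selection in autoregressions whose errors have all moments, and Chambaz (2006) studied error exponents of likelihood-based order estimators. We know of no earlier necessary and sufficient conditions for the two bounds, and of no exact error rates for APE in regression.

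## 2. Prediction bounds and the rules which achieve them

Let $y_t=x_t'\beta+\epsilon_t$, where the $x_t\in R^K$ are nonrandom and $K$ is fixed. Unless stated otherwise, the $\epsilon_t$ are independent $N(0,1)$; other variances follow by rescaling. Identify $R^k$ with the vectors in $R^K$ whose last $K-k$ coordinates vanish. Model $M_k$ says that $\beta\in R^k$. The true dimension is $k^*$, so that $\beta\in R^{k^*}$ and $\beta_{k^*}\ne0$. "Almost every $\beta$" refers to Lebesgue measure on $R^{k^*}$.

Let $X_k(n)$ consist of the first $n$ rows and $k$ columns of the design, and suppose that each $X_k(k)$ is nonsingular. Write $\hat\beta_n(k)$ for the least squares estimator in $M_k$. For $t>k$ put

$$f_t(k)=x_t'\hat\beta_{t-1}(k),\quad e_t(k)=y_t-f_t(k),\quad \lambda_t(k)=E\,e_t(k),\quad \mu_t(k)=\operatorname{Var}f_t(k).$$

A selection rule is a sequence of measurable functions $\hat k_n(y_1,\dots,y_n)\in\{1,\dots,K\}$. For such a rule, $p_n^-=\operatorname{pr}(\hat k_n<k^*)$ and $p_n^+=\operatorname{pr}(\hat k_n>k^*)$. Our usual design condition is

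$$\sup_t|x_t|<\infty,\qquad n^{-1}X_K(n)'X_K(n)\to C,\quad C\text{ positive definite}. \tag{2.1}$$

Speed and Yu assume that averages of $x_tx_t'$ over blocks converge uniformly in the position of the block, which implies (2.1).

### 2.1 *Prediction with refitting*

A predictor is any sequence of measurable functions $\hat y_t(y_1,\dots,y_{t-1})$. With sums over $K<t\le n$, define

$$R_n=\sum E(\hat y_t-x_t'\beta)^2,\qquad V_n=\sum\mu_t(k^*),\qquad D_n=\sum E\{\hat y_t-f_t(k^*)\}^2 .$$

Here $R_n$ is the expected accumulated squared prediction error minus $n-K$, and $V_n$ is its value for least squares in the true model. Under (2.1) we have $V_n=k^*\log n+O(1)$, and Rissanen's bound states that $\liminf R_n/V_n\ge1$ for almost every $\beta$. We say that the bound is *achieved* if $R_n/V_n\to1$.

**THEOREM 2.1.** *Suppose only that $\sup_t\mu_t(k^*)<\infty$. For any predictor and almost every $\beta$ there is a finite $c(\beta)$ such that*

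$$|R_n-V_n-D_n|\le c(\beta)\{(1+D_n)\log\log(D_n+20)\}^{1/2} \tag{2.2}$$

*for every $n$ with $D_n<\infty$. If $D_n=\infty$, then $R_n=\infty$.*

Consequently, for almost every $\beta$, we have $R_n\ge V_n-O(1)$. The excess $R_n-V_n$ is bounded if and only if $D_n$ is bounded, and otherwise it is asymptotic to $D_n$.

A selection rule gives the predictor $\hat y_t=f_t(\hat k_{t-1})$. Our main result characterizes achievement through the weighted error probabilities

$$U_n=\sum_{t=K+1}^n\ \sum_{k\ne k^*}\{\lambda_t(k)^2+|\mu_t(k)-\mu_t(k^*)|\}\operatorname{pr}(\hat k_{t-1}=k).$$

**THEOREM 2.2.** *Suppose that*

$$\sup_t\mu_t(k^*)<\infty,\qquad V_n\to\infty,\qquad \sum_{t=K+1}^n\mu_t(K)=O(V_n). \tag{2.3}$$

*For any selection rule, the condition $U_n=o(V_n)$ is sufficient for $R_n/V_n\to1$ at every $\beta$, and necessary at almost every $\beta$.*

Condition (2.3) follows from (2.1). It also admits polynomial trends, for which (2.1) fails.

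To express the result through $q_n$, let $w_1,\dots,w_K$ be the Gram–Schmidt orthonormalization of the standard basis in the inner product $u'Cv$.

**COROLLARY 2.1.** *Assume* (2.1).

(i) *The bound is achieved at every $\beta$ at which*

$$\frac1{\log n}\sum_{t=K}^n\frac{q_t}{t}\to0. \tag{2.4}$$

(ii) *If $\sum_t\{p_t^-+t^{-1}p_t^+\log(e/p_t^+)\}<\infty$, then $R_n=k^*\log n+O(1)$.*

(iii) *Suppose that the $x_t$ take finitely many values and that $x_t'w_j\neq0$ for all $t$ and all $j\ge2$. Then* (2.4) *is also necessary at almost every $\beta$.*

The design $x_t=(1,(-1)^t)'$ satisfies the hypotheses of (iii). Condition (1.1) is stronger than even the hypothesis of (ii).

### 2.2 *Prediction without refitting*

Suppose that the model is selected and fitted once, from $n$ observations. It is then used at $m$ new covariate vectors whose second moment matrix tends to a positive definite $\tilde C$. Write $[u,v]=u'\tilde Cv$ and $\|v\|^2=[v,v]$. The normalized excess prediction error of Speed and Yu equals

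$$r_n=nE\|\hat\beta_n(\hat k_n)-\beta\|^2$$

up to a factor which tends to one as $m\to\infty$, uniformly in $n$.

Let $P_k$ be the $C$-orthogonal projection onto $R^k$, let $G\sim N(0,C^{-1})$, and put

$$\tau=E\|P_{k^*}G\|^2=\operatorname{tr}(C_{k^*}^{-1}\tilde C_{k^*}),\qquad \tau_0=E\min_{k\ge k^*}\|P_kG\|^2 ,$$

where subscripts on $C$ and $\tilde C$ denote leading principal submatrices. The lower bound of Speed and Yu is $\tau$. The relevant design condition is

(B\*) $R^{k^*}$ has the same orthogonal complement under $C$ as under $\tilde C$.

Their condition (B) requires the regression of variable $k+1$ on its predecessors to be the same under $C$ and $\tilde C$ for every $k\ge k^*$. It makes $w_{k^*+1},\dots,w_K$ orthogonal to $R^{k^*}$ under $\tilde C$, and so implies (B\*).

**THEOREM 2.3.** *Assume* (2.1).

(i) *Every rule satisfies $\liminf r_n\ge\tau_0$ at every $\beta$, and for each $\beta$ some rule has $r_n\to\tau_0$ there. Moreover, $\tau_0=\tau$ if and only if* (B\*) *holds.*

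(ii) *If $q_n\to0$, then $r_n\to\tau$.*

(iii) *Under* (B\*), *the converse of* (ii) *holds at every $\beta$. For general $\tilde C$, if $r_n\to\tau$ on a set $F\subset R^{k^*}$ of finite measure, then $q_n\to0$ in measure on $F$.*

## 3. APE and FPE

The APE rule minimizes $\mathrm{APE}_n(k)=\sum_{t=k+1}^ne_t(k)^2$ over $k\le K$. To describe its errors, regard $R^n$ as a subspace of $\ell^2$. Define unit vectors $u_t(k)\in R^t$ and operators $T(k)$ by

$$e_t(k)=\{1+\mu_t(k)\}^{1/2}\langle u_t(k),y\rangle,\qquad T(k)=\sum_{t>k}\mu_t(k)\,u_t(k)u_t(k)' .$$

Under (2.1), Lemma 5.1 shows that $T(k)$ is a Hilbert–Schmidt operator with eigenvalues $\mu_t(k)$. It depends only on the design. For $k<k^*$ put

$$b_k=(\beta-P_k\beta)'C(\beta-P_k\beta)>0,\qquad \rho_k=\sup_{|v|=1}\ \min_{j\ge k^*}\langle v,\{T(j)-T(k)\}v\rangle .$$

For $k>k^*$, let $\omega_k\ge1$ be the largest eigenvalue of $I_{k-k^*}\oplus\{T(k^*)-T(k)\}$, and let $\nu_k$ be its multiplicity.

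**THEOREM 3.1.** *Assume* (2.1), *and let $\hat k_n$ be the* APE *rule.*

(i) *If $k^*>1$, then every $\rho_k$ is positive, and*

$$-\frac1n\log p_n^-\to\min_{k<k^*}\frac{b_k}{2(1+\rho_k)} .$$

(ii) *For $k>k^*$, with the constant $c_k\in(0,\infty)$ given in* (5.8),

$$\operatorname{pr}\{\mathrm{APE}_n(k)\le\mathrm{APE}_n(k^*)\}\sim c_k(\log n)^{\nu_k/2-1}\,n^{-(k-k^*)/(2\omega_k)} .$$

*If $k^*<K$, then $p_n^+$ has the exact order of the largest of these terms.*

*Remark.* If $\mu_t(k^*)<1$ for all $t$, then $\omega_k=1$ and $\nu_k=k-k^*$, so $p_n^+$ has order $(n\log n)^{-1/2}$. No design gives a smaller order.

Theorem 3.1 of Speed and Yu asserts, for every design, that $p_n^+=O(n^{-1/6})$ and that the underfitting exponent exceeds a positive function of $b_{k^*-1}$ alone. Their proof uses a moment generating function which is finite only when the $\mu_t$ are below $1/2$. The following designs satisfy their assumptions and show that some such restriction is needed.

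*Example 1.* Take $K=2$, $k^*=1$, and rows $(\eta,1),(1,0),(0,1),(1,0),(0,1),\dots$. Then $\mu_2(1)=\eta^{-2}$ and $\max_t\mu_t(2)=1+\eta^2$, so $\omega_2\ge\eta^{-2}-1-\eta^2$. For $\eta=1/3$ we get $p_n^+\ge n^{-1/14}$ for large $n$.

*Example 2.* Take $K=k^*=2$ and rows $(1,0),(1,\eta),(0,1),(1,0),(0,1),\dots$. Then $\mu_3(2)=2\eta^{-2}$ and $\mu_t(1)\le1$, so $\rho_1\ge2\eta^{-2}-1$. The underfitting exponent is at most $b_1\eta^2/4$, while $b_1=\beta_2^2/2$ does not depend on $\eta$.

We turn to the FPE rule, which minimizes $\mathrm{RSS}_n(k)+\alpha_nk$, where RSS is the residual sum of squares. Let $Z_1,Z_2,\dots$ be independent $N(0,1)$. Let $J\in\{0,\dots,K-k^*\}$ maximize $\sum_{j\le J}(Z_j^2-\alpha)$, and put $g(\alpha)=E\sum_{j\le J}Z_j^2$. This random walk description of overfitting is classical; see Shibata (1984).

**THEOREM 3.2.** *Assume* (2.1) *and $k^*<K$. Let $\alpha_n>0$ be nondecreasing and $o(n)$. Then, at every $\beta$, the* FPE *rule has*

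$$R_n=k^*\log n+\sum_{t\le n}\frac{g(\alpha_t)}t+O(1).$$

*The function $g$ is positive and nonincreasing, and $g(\alpha)\sim(2\alpha/\pi)^{1/2}e^{-\alpha/2}$ as $\alpha\to\infty$. Hence the bound with refitting is achieved if and only if $\alpha_n\to\infty$, and $R_n-V_n$ is bounded if and only if $\sum_tt^{-1}\alpha_t^{1/2}e^{-\alpha_t/2}<\infty$.*

Corollary 3.2(ii) of Speed and Yu states that penalties below the boundary $2\log\log n$ of Hannan and Quinn (1979) fail to achieve the bounds. Theorem 3.2 shows that this boundary concerns bounded excess risk, and that every divergent penalty gives the correct leading term.

Our last result relies on the weaker underfitting conditions of Section 2.

**THEOREM 3.3.** *Assume* (2.1), *and let the errors be i.i.d. with mean zero and variance one, but otherwise arbitrary. Then Corollary* 2.1(i) *and Theorem* 2.3(ii) *remain true. The* APE *rule, and every* FPE *rule with $\alpha_n\to\infty$ and $\alpha_n=o(n)$, satisfy $q_n\to0$. Thus they have $R_n\sim k^*\log n$ and $r_n\to\tau$.*

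*Example 3.* Condition (1.1) can fail in this setting. Take $K=k^*=2$, $x_t=(1,(-1)^t)'$ and $\beta_2=1$. Let the errors be symmetric with variance one and $\operatorname{pr}(\epsilon_t=2^i)=c2^{-5i/2}$ for $i\ge1$. At $n=2^i$, BIC underfits if $|n+\sum(-1)^t\epsilon_t|<(n\log n)^{1/2}$. This happens if exactly one summand equals $-n$ and the others total less than $(n\log n)^{1/2}$ in modulus. By Chebyshev's inequality, that event has probability $(c+o(1))n^{-3/2}$.

## 4. Discussion

The form of $q_n$ reflects the costs of the two errors. At time $n$, underfitting typically costs a constant in squared error, and overfitting costs a multiple of $1/n$. The necessity statements say that these costs cannot be recovered by choosing cleverly when to err, apart from superefficiency. An exceptional set cannot be avoided in Theorem 2.1, since $\hat y_t=x_t'\beta_0$ has $R_n=0$ at $\beta_0$. Theorem 2.3(i) shows that selection among correct least squares fits is itself enough to produce superefficiency when (B\*) fails.

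APE and BIC are asymptotically equivalent in the almost sure sense (Wei (1992)). Theorem 3.1 shows that this equivalence does not extend to error probabilities. A single early observation of high leverage can make either exponent of APE arbitrarily small, without changing $C$.

All our results concern fixed $\beta$ and fixed $K$. They do not assert uniformity in $\beta$, for which see Yang (2005) and van Erven *et al.* (2012). For nonnormal errors, $k^*\log n$ and $\tau$ describe least squares in the true model, and we do not claim that they are lower bounds for all predictors.

## 5. Proofs

We begin with two lemmas and then prove the results in the order stated. The letter $c$ denotes a positive constant which may change between occurrences. Let $H_n(k)$ be the orthogonal projection onto the column space of $X_k(n)$, and let $T_n(k)$ be the sum defining $T(k)$, stopped at $t=n$. The vectors $y$ and $\epsilon$ have length $n$, and $y(N),\epsilon(N)$ are their first $N$ coordinates.

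Let $P_{n,k}$ be the projection onto $R^k$ which is orthogonal for $X_K(n)'X_K(n)$. Then

$$\hat\beta_n(k)=P_{n,k}\hat\beta_n(K),\qquad \lambda_t(k)=x_t'(I-P_{t-1,k})\beta\quad(t>K), \tag{5.1}$$

and $P_{n,k}\to P_k$ under (2.1). Parts (a) and (b) below are standard facts about recursive residuals (Brown *et al.* (1975)).

**LEMMA 5.1.** (a) *We have $f_t(k)=\langle a_t(k),y\rangle$, where $|a_t(k)|^2=\mu_t(k)$ and $a_t(j)=H_{t-1}(j)a_t(k)$ for $j\le k$. Hence $\operatorname{Var}\{f_t(k)-f_t(j)\}=\mu_t(k)-\mu_t(j)$.*

(b) *The vectors $u_{k+1}(k),\dots,u_n(k)$ form an orthonormal basis of the orthogonal complement of the range of $H_n(k)$ in $R^n$. Hence*

$$\mathrm{APE}_n(k)=\mathrm{RSS}_n(k)+\langle y,T_n(k)y\rangle . \tag{5.2}$$

(c) *Under* (2.1), *$\mu_t(k)=O(1/t)$ and $\operatorname{tr}T_n(k)-k\log n$ converges. Unit vectors in the range of $H_n(K)$ have coordinates which are uniformly $O(n^{-1/2})$. Uniformly over $v$ with coordinates bounded by one,*

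$$\langle v,T_n(k)v\rangle=O(\log n),\qquad |T_n(k)v|=O(1).$$

PROOF. With $X=X_k(t-1)$, take $a_t(k)=X(X'X)^{-1}(x_{t1},\dots,x_{tk})'$. Part (a) follows by multiplication.

The vector $(-a_t(k),1)\in R^t$ has squared norm $1+\mu_t(k)$ and is orthogonal to the columns of $X_k(t)$. It is orthogonal to each earlier $u_s(k)$, because $a_t(k)$ is a combination of the columns of $X$. This proves (b).

Under (2.1), $(X'X)^{-1}=O(1/t)$. This gives the bounds on $\mu_t(k)$ and on the coordinates of unit vectors. Also,

$$\prod_{t=k+1}^n\{1+\mu_t(k)\}=\frac{\det X_k(n)'X_k(n)}{\det X_k(k)'X_k(k)} .$$

Taking logarithms and using $\sum\mu_t(k)^2<\infty$ gives the assertion about the trace. The last two bounds follow from $|\langle u_t(k),v\rangle|\le1+t^{1/2}|a_t(k)|=O(1)$. □

**LEMMA 5.2.** *For each $\eta>0$ there is a constant $c_\eta$ with the following property. If $\delta=\lambda+\langle a,\epsilon\rangle$ and $v=|a|^2$, then for every event $A$,*

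$$E\delta^21_A\le c_\eta(\lambda^2+v)\operatorname{pr}(A)+\eta v, \tag{5.3}$$

$$(\lambda^2+v)\operatorname{pr}(A)\le c_\eta E\delta^21_A+\eta v. \tag{5.4}$$

*For any i.i.d. errors with mean zero and variance one, the variables $\langle a,\epsilon\rangle^2$ with $|a|=1$ are uniformly integrable, and* (5.3) *holds with $c_\eta$ depending on the error law.*

PROOF. Split each error into a bounded centred part and a centred part of arbitrarily small variance. Unit linear combinations of the first parts have bounded fourth moments, and those of the second parts have small variance. This proves uniform integrability.

We may assume $v>0$. Write $\delta=\lambda+v^{1/2}Z$. Then $EZ^21_A\le M\operatorname{pr}(A)+\eta_M$, where $\eta_M\to0$ as $M\to\infty$, uniformly in $a$ and $A$. Inequality (5.3) follows from $\delta^2\le2\lambda^2+2vZ^2$.

For normal errors, $\operatorname{pr}(|\delta|\le sv^{1/2})\le s$, so

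$$v\operatorname{pr}(A)\le sv+s^{-2}E\delta^21_A.$$

Moreover,

$$\lambda^2\operatorname{pr}(A)\le2E\delta^21_A+2Mv\operatorname{pr}(A)+2\eta_Mv .$$

Choosing $M$ large and then $s$ small gives (5.4). □

PROOF OF THEOREM 2.1. We use the Bayesian change of measure familiar from Dawid (1984), together with the mixture martingale method of Robbins (1970). Drop the argument $k^*$, and put $\delta_t=\hat y_t-f_t$. With sums over $K<t\le n$, let

$$M_n=\sum\delta_te_t,\qquad A_n=\sum(1+\mu_t)\delta_t^2 .$$

By Minkowski's inequality, $R_n$ and $D_n$ are finite together. When they are finite, the relations $f_t-x_t'\beta=\epsilon_t-e_t$ and $E\delta_t\epsilon_t=0$ give

$$R_n-V_n-D_n=-2E_\beta M_n. \tag{5.5}$$

Let $\phi$ be the standard normal density on $R^{k^*}$, and let $b=\hat\beta_{k^*}(k^*)$. Define a measure on data sequences by

$$Q(B)=\int_{R^{k^*}}E_\beta\{\phi(b)1_B\}\,d\beta .$$

The vector $(y_1,\dots,y_t)$ is an invertible linear function of $(b,e_{k^*+1},\dots,e_t)$. Both $b-\beta$ and the $e_t$ are functions of the errors alone. Substitute $b$ for $\beta$ in the integral, with the errors held fixed. This shows that $Q$ is a probability measure under which $b$ has density $\phi$, and the $e_t$ are independent $N(0,1+\mu_t)$ variables, independent of $b$.

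Under $Q$, therefore,

$$\Lambda_n=\sum_{j\ge1}\sum_{\pm}\frac{\exp(\pm2^{-j}M_n-2^{-2j}A_n/2)}{2j(j+1)}$$

is a nonnegative martingale with $\Lambda_K=1$. Put $L=\sup_n\log\Lambda_n\ge0$. The maximal inequality gives $Q(L>x)\le e^{-x}$, and so $E_Qe^{L/2}\le2$. Hence $E_\beta\{\phi(b)e^{L/2}\}<\infty$ for almost every $\beta$. For such $\beta$, Jensen's inequality gives

$$\tfrac12E_\beta L\le\log E_\beta\{\phi(b)e^{L/2}\}-E_\beta\log\phi(b)<\infty .$$

Each term of $\Lambda_n$ is at most $e^L$. Thus, for all $j$ and $n$,

$$|M_n|\le2^{-j-1}A_n+2^j[L+\log\{2j(j+1)\}].$$

Take $E_\beta$ and use $E_\beta A_n\le cD_n$. Put $\ell=\log\log(D_n+20)\ge1$, and choose the nonrandom integer $j$ for which

$$2^{j-1}\le\max\{1,(D_n/\ell)^{1/2}\}<2^j.$$

Then $\log\{2j(j+1)\}\le c\ell$, and so $E_\beta|M_n|\le c(\beta)\{(1+D_n)\ell\}^{1/2}$. Now apply (5.5). □

PROOF OF THEOREM 2.2. By Lemma 5.1(a), the variable $f_t(k)-f_t(k^*)$ has mean $-\lambda_t(k)$ and variance $|\mu_t(k)-\mu_t(k^*)|\le\mu_t(K)$. Apply Lemma 5.2 to it with $A=\{\hat k_{t-1}=k\}$, and sum over $k$ and $t$. By (2.3), for each $\eta>0$ and all large $n$,

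$$D_n\le c_\eta U_n+\eta V_n,\qquad U_n\le c_\eta D_n+\eta V_n .$$

Thus $U_n=o(V_n)$ if and only if $D_n=o(V_n)$.

Sufficiency at every $\beta$ follows from $|R_n^{1/2}-V_n^{1/2}|\le D_n^{1/2}$. At almost every $\beta$, (2.2) gives $D_n\le2(R_n-V_n)+O(1)$, and this proves necessity. □

PROOF OF COROLLARY 2.1. (i) By (5.1) and Lemma 5.1(c), the weights in $U_n$ are $O(1)$ for $k<k^*$ and $O(1/t)$ for $k>k^*$. So (2.4) implies $U_n=o(\log n)$.

(ii) Let $Z$ be standard normal and let $\operatorname{pr}(A)=p$. Jensen's inequality, applied to $e^{Z^2/4}$ given $A$, yields $EZ^21_A\le4p\log(\sqrt2/p)$. Therefore overfitting at time $t$ changes the risk of the next prediction by at most $ct^{-1}p_t^+\log(e/p_t^+)$. Underfitting changes it by at most

$$c\{p_t^-+t^{-1}(p_t^-)^{1/2}\}\le c(p_t^-+t^{-2}).$$

Both bounds are summable.

(iii) We have

$$t\mu_t(k)=\sum_{j\le k}(x_t'w_j)^2+o(1),\qquad \lambda_t(k)=x_t'(I-P_k)\beta+o(1).$$

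So the weights for $k>k^*$ are eventually at least $c/t$. For $k<k^*$, the linear form $\beta\mapsto x_t'(I-P_k)\beta$ does not vanish at $w_{k+1}\in R^{k^*}$. Outside finitely many hyperplanes, the weights for $k<k^*$ are therefore eventually bounded away from zero. For such $\beta$, $U_n=o(\log n)$ implies (2.4). □

PROOF OF THEOREM 2.3. Put $G_{n,k}=n^{1/2}\{\hat\beta_n(k)-\beta\}$. By (5.1), these vectors have bounded covariance matrices. For $k\ge k^*$ they are centred and converge jointly in law to $(P_kG)$. For $k<k^*$ their means are $O(n^{1/2})$, and $\|G_{n,k}\|^2\ge cn\beta_{k^*}^2$.

(i) We have

$$\|G_{n,\hat k_n}\|^2\ge\min\{cn\beta_{k^*}^2,\ \min_{k\ge k^*}\|G_{n,k}\|^2\},$$

so Fatou's lemma gives the lower bound. By uniform integrability, it is attained at $\beta_0$ by the rule minimizing $\|\hat\beta_n(k)-\beta_0\|$ over $k\ge k^*$.

Under (B\*), $[P_kG-P_{k^*}G,P_{k^*}G]=0$ for $k\ge k^*$, and so $\tau_0=\tau$. If (B\*) fails, there are $u\in R^{k^*}$ and $h$ with $P_{k^*}h=0$ and $[u,h]<0$. The open set $\{v:\|v\|<\|P_{k^*}v\|\}$ contains $u+sh$ for small $s>0$. It therefore contains $G=P_KG$ with positive probability, and $\tau_0<\tau$.

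(ii) Let $k\ne k^*$. Applying (5.3) to each coordinate shows that $q_n\to0$ implies

$$E(\|G_{n,k}\|^2+\|G_{n,k^*}\|^2)1_{\{\hat k_n=k\}}\to0.$$

Hence $r_n=E\|G_{n,k^*}\|^2+o(1)\to\tau$.

(iii) Write $G_n=G_{n,k^*}$ and $S_n=G_{n,\hat k_n}-G_n$. Fix $k\ne k^*$ and let $l=\max(k,k^*)$. On $\{\hat k_n=k\}$, coordinate $l$ of $S_n$ equals, up to sign, coordinate $l$ of $n^{1/2}\hat\beta_n(l)$. The latter is normal, with mean $n^{1/2}\beta_l$ and variance tending to a positive limit. By (5.4), for each $\eta>0$,

$$n\beta_{k^*}^2p_n^-+p_n^+\le c_\eta E\|S_n\|^2+\eta, \tag{5.6}$$

with $c_\eta$ free of $\beta$. Also,

$$r_n=E\|G_n\|^2+E\|S_n\|^2+2E[S_n,G_n]. \tag{5.7}$$

If $r_n$ is bounded, then so is $E\|S_n\|^2$. Hölder's inequality then gives $E|[S_n,G_n]|1_A\le c\operatorname{pr}(A)^{1/4}$ for every event $A$.

Suppose that (B\*) holds and $r_n\to\tau$. Then $p_n^-=O(1/n)$, so underfitting contributes $o(1)$ to the cross term in (5.7). For $k>k^*$, the variable $[G_{n,k}-G_n,G_n]$ tends to zero in law and is bounded in $L^2$, so it tends to zero in $L^1$. Thus $E\|S_n\|^2\to0$, and (5.6) gives $q_n\to0$.

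For general $\tilde C$ we use an averaging argument of the kind introduced by Le Cam (1953). By Egorov's theorem, we may assume that $r_n\to\tau$ uniformly on $F$. By (5.6) and (5.7), it suffices to prove that $\int_FE_\beta[S_n,G_n]\,d\beta\to0$. Replacing $S_n$ by $S_n^M=S_n1_{\{\|S_n\|\le M\}}$ changes this integral by at most $cM^{-1/2}$ for large $n$.

The statistic $S_n^M$ is a function of $\hat\beta_n(k^*)=\beta+n^{-1/2}G_n$ and of the residual vector from $M_{k^*}$. The residual vector is free of $\beta$ and independent of the centred vector $G_n$. Substituting $\hat\beta_n(k^*)$ for $\beta$ as the variable of integration therefore gives

$$\int E_\beta\{1_F(\hat\beta_n(k^*))[S_n^M,G_n]\}\,d\beta=0 .$$

This integral differs from $\int_FE_\beta[S_n^M,G_n]\,d\beta$ by at most

$$M\,E\Big\{\|G_n\|\int|1_F(\beta+n^{-1/2}G_n)-1_F(\beta)|\,d\beta\Big\},$$

which tends to zero by the continuity of translation in $L^1$. Finally let $M\to\infty$. □

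From now on, for a given $k\ne k^*$, let $\Pi_n$ be whichever of $\pm\{H_n(k)-H_n(k^*)\}$ is a projection. Then $|\mathrm{RSS}_n(k)-\mathrm{RSS}_n(k^*)|=|\Pi_ny|^2$. Put $m_n=X_K(n)\beta$. For $k<k^*$ we have $|\Pi_nm_n|^2\sim nb_k$, and for $j\ge k^*$ we have $\langle u_t(j),m_n\rangle=0$ for $t\le n$.

PROOF OF THEOREM 3.1. (i) Fix $k<k^*$, and write $b=b_k$ and $\rho=\rho_k$. By Lemma 5.1, $T(j)-T_N(j)$ has operator norm $O(1/N)$. Also, $\langle\epsilon,T_N(j)\epsilon\rangle$ has mean $j\log N+O(1)$ and bounded variance. Thus

$$\langle\epsilon(N),T(j)\epsilon(N)\rangle=j\log N+O_p(1)$$

for every $j$. For large $N$, some value of $\epsilon(N)/|\epsilon(N)|$ therefore shows that $\rho>0$.

Let $A_n$ be the event that $\mathrm{APE}_n(k)\le\mathrm{APE}_n(j)$ for all $j\ge k^*$. Underfitting implies $A_n$ for some $k$, and is implied by $A_n$ with strict inequalities. So it suffices to show that both versions of $A_n$ have exponent $b/\{2(1+\rho)\}$. Put $g_n=\Pi_nm_n/|\Pi_nm_n|$.

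*Upper bound on the probability.* Fix $N>K$ and $0<\eta<b$. By (5.2), on $A_n$ we have

$$|\Pi_ny|^2\le\min_{j\ge k^*}\langle y,\{T_N(j)-T_N(k)\}y\rangle+W\le\rho'|y(N)|^2+W,$$

where $\rho'=\rho+c/N$ and $W=\max_{j\ge k^*}\langle\epsilon,\{T_n(j)-T_N(j)\}\epsilon\rangle$.

Each form in $W$ is a weighted sum of independent $\chi_1^2$ variables. The weights are $O(1/N)$ and total $O(\log n)$. Chernoff's bound gives

$$\operatorname{pr}(W>\eta n)\le\exp\{-cN\eta n+o(n)\},$$

with $c$ free of $N$. On $A_n\cap\{W\le\eta n\}$, the inequality $|\Pi_ny|\ge|\Pi_nm_n|+\langle g_n,\epsilon\rangle$ gives

$$n^{1/2}\{\sqrt b-\sqrt\eta+o(1)\}\le-\langle g_n,\epsilon\rangle+\sqrt{\rho'}\,|\epsilon(N)| .$$

The first $N$ coordinates of $g_n$ tend to zero. By the Cauchy–Schwarz inequality, the right side is therefore at most $\{1+\rho'+o(1)\}^{1/2}$ times the square root of a $\chi^2_{N+1}$ variable. Hence

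$$\liminf\Big\{-\frac1n\log\operatorname{pr}(A_n)\Big\}\ge\min\Big\{cN\eta,\ \frac{(\sqrt b-\sqrt\eta)^2}{2(1+\rho')}\Big\}.$$

Let $N\to\infty$, and then $\eta\to0$.

*Lower bound on the probability.* Fix $0<\rho''<\rho$. Choose a finitely supported unit vector $v$ such that $\langle v,\{T(j)-T(k)\}v\rangle>\rho''$ for all $j\ge k^*$. Put

$$r=\frac{\sqrt b}{1+\rho''},\qquad s=\sqrt{\rho''}\,r,\qquad h_n=n^{1/2}(sv-rg_n).$$

Consider the law under which $\epsilon=h_n+Z$, with $Z$ standard normal. Then $y=(m_n-n^{1/2}rg_n)+n^{1/2}sv+Z$. The first term has bounded coordinates and lies in the range of $H_n(k^*)$. Also, $H_n(K)v\to0$ and $E\langle Z,T_n(j)Z\rangle=O(\log n)$. Lemma 5.1 gives the following limits in probability:

$$n^{-1}\{\mathrm{APE}_n(k)-\mathrm{RSS}_n(k^*)\}\to(\sqrt b-r)^2+s^2\langle v,T(k)v\rangle,$$

$$n^{-1}\{\mathrm{APE}_n(j)-\mathrm{RSS}_n(k^*)\}\to s^2\langle v,T(j)v\rangle,\qquad j\ge k^*.$$

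Since $(\sqrt b-r)^2=\rho''s^2$, the strict version of $A_n$ has probability tending to one under this law. The density of the original law with respect to it is

$$\exp\{-|h_n|^2/2-\langle h_n,Z\rangle\}.$$

Here $\langle h_n,Z\rangle=O_p(n^{1/2})$ and $|h_n|^2\sim n(r^2+s^2)=nb/(1+\rho'')$. The original probability is thus at least $\exp[-nb/\{2(1+\rho'')\}+o(n)]$. Let $\rho''\uparrow\rho$.

(ii) Fix $k>k^*$. Put $d=k-k^*$, $\omega=\omega_k$ and $\nu=\nu_k$, and let

$$\Delta_n=T_n(k^*)-T_n(k),\qquad \Delta=T(k^*)-T(k).$$

By (5.2), the event in question is $\langle\epsilon,B_n\epsilon\rangle\ge0$, where $B_n=\Pi_n+\Delta_n$.

By Lemma 5.1(c), both $\Delta_n-\Delta$ and $\Delta_n\Pi_n$ are $O(n^{-1/2})$ in Hilbert–Schmidt norm. Put $\Delta_n^\circ=(I-\Pi_n)\Delta_n(I-\Pi_n)$. In that norm, $B_n$ is within $O(n^{-1/2})$ of $\Pi_n+\Delta_n^\circ$. The latter has the same nonzero eigenvalues as $I_d\oplus\Delta_n^\circ$, which is within $O(n^{-1/2})$ of $I_d\oplus\Delta$.

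List positive and negative eigenvalues separately, by decreasing modulus and padded with zeros. By Weyl's inequality, each eigenvalue $\gamma_{ni}$ of $B_n$ is within $O(n^{-1/2})$ of the corresponding eigenvalue $\gamma_i$ of $I_d\oplus\Delta$. The sums of squares converge too, so $(\gamma_{ni})\to(\gamma_i)$ in $\ell^2$. Index the eigenvalues so that $\gamma_1=\dots=\gamma_\nu=\omega$, and put $\kappa=\lim(-\operatorname{tr}\Delta_n-d\log n)$. The required probability is

$$\operatorname{pr}\Big(\sum_{i\le\nu}\gamma_{ni}Z_i^2+Y_n\ge s_n\Big),$$

where

$$Y_n=\sum_{i>\nu}\gamma_{ni}(Z_i^2-1),\qquad s_n=d\log n+\kappa-d+\nu\omega+o(1).$$

We now adapt the tail calculation of Zolotarev (1961) to this array. We have $Y_n\to Y=\sum_{i>\nu}\gamma_i(Z_i^2-1)$ in $L^2$. The coefficients of $Y_n$ are eventually below a constant smaller than $\omega$, and their sums of squares are bounded. Hence $\limsup Ee^{\theta Y_n}<\infty$ for some $\theta>1/(2\omega)$.

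Let $\Psi(x)=\operatorname{pr}(\chi_\nu^2\ge x)$, so that $\Psi(x)\sim(x/2)^{\nu/2-1}e^{-x/2}/\Gamma(\nu/2)$. As $x\to\infty$, the ratio $\Psi(x-z)/\Psi(x)$ tends to $e^{z/2}$, locally uniformly in $z$. For each $\eta>0$ it is at most $c_\eta\exp\{(\frac12+\eta)\max(z,0)\}$ for all $x\ge0$. Uniform integrability now shows that, for any sequence $\bar\omega_n=\omega+O(n^{-1/2})$,

$$E\Psi\{(s_n-Y_n)/\bar\omega_n\}\sim\Psi(s_n/\omega)\,Ee^{Y/(2\omega)} .$$

Taking $\bar\omega_n$ to be the smallest and the largest of $\gamma_{n1},\dots,\gamma_{n\nu}$ bounds our probability from both sides. This proves the asymptotic formula, with

$$c_k=\frac{\{d/(2\omega)\}^{\nu/2-1}}{\Gamma(\nu/2)}\exp\Big(\frac{d-\kappa}{2\omega}-\frac\nu2\Big)\prod_{i>\nu}\Big(1-\frac{\gamma_i}\omega\Big)^{-1/2}e^{-\gamma_i/(2\omega)} . \tag{5.8}$$

For large $n$ we have $B_n\ne0$, so a tie between $k$ and $k^*$ has probability zero. Thus $p_n^+$ is at most the sum of these probabilities over $k>k^*$, and at least their maximum minus $p_n^-$. By (i), $p_n^-$ is exponentially small. □

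PROOF OF THEOREM 3.2. Selecting $k<k^*$ requires $|\Pi_ny|^2\le K\alpha_n$, and hence $|\Pi_n\epsilon|^2\ge cn$ for large $n$. This has exponentially small probability. The prediction errors have bounded fourth moments, so restricting the minimization to $k\ge k^*$ changes $R_n$ by $O(1)$. We make this restriction.

Fix $t$. Let $Z_j$ be the coordinate of $\epsilon$ along a unit vector spanning the range of $H_{t-1}(k^*+j)-H_{t-1}(k^*+j-1)$. These variables are independent $N(0,1)$, and are independent of $f_t(k^*)$. The selected dimension is $k^*+J$, with $\alpha=\alpha_{t-1}$. By Lemma 5.1(a),

$$f_t(k^*+J)-f_t(k^*)=\sum_{j\le J}s_{tj}Z_j,\qquad s_{tj}^2=\mu_t(k^*+j)-\mu_t(k^*+j-1).$$

Since $J$ depends only on the $Z_j^2$, all cross terms vanish by symmetry. Therefore

$$R_n-V_n=\sum_j\sum_{t=K+1}^ns_{tj}^2\,g_j(\alpha_{t-1}),\qquad g_j(\alpha)=EZ_j^21_{\{J\ge j\}} .$$

Each $g_j$ is positive, and it is nonincreasing because $J$ is nonincreasing in $\alpha$. By Lemma 5.1(c), the partial sums of $s_{tj}^2-(t-1)^{-1}$ are bounded. Summation by parts gives the expansion, since $g=\sum_jg_j$.

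Finally, put $S=\sum_{j\le K-k^*}Z_j^2$. If $J\ge2$, then $S\ge2\alpha$. If $J\le1$, then $J=1_{\{Z_1^2>\alpha\}}$ almost surely. Hence

$$|g(\alpha)-EZ_1^21_{\{Z_1^2>\alpha\}}|\le ES1_{\{S\ge2\alpha\}}=O(\alpha^{K/2}e^{-\alpha}).$$

Since $EZ_1^21_{\{Z_1^2>\alpha\}}\sim(2\alpha/\pi)^{1/2}e^{-\alpha/2}$, the result follows. □

PROOF OF THEOREM 3.3. The proofs of Corollary 2.1(i) and Theorem 2.3(ii) use only first and second moments and (5.3), so they apply here. It remains to show that $q_n\to0$. Write $W_n(k)=\langle\epsilon,T_n(k)\epsilon\rangle$.

*Overfitting.* Selecting $k>k^*$ requires $|\Pi_n\epsilon|^2\ge\alpha_n$ for FPE, and $|\Pi_n\epsilon|^2\ge W_n(k)-W_n(k^*)$ for APE. Since $E|\Pi_n\epsilon|^2=k-k^*$, it suffices to show that $W_n(k)/\log n\to k$ in probability.

We have $E|\langle u_t(k),\epsilon\rangle^2-\epsilon_t^2|=O(t^{-1/2})$, so

$$W_n(k)=\sum_{t=k+1}^n\mu_t(k)\epsilon_t^2+O_p(1).$$

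Split $\epsilon_t^2-1$ into a bounded centred part and a part with $L^1$ norm at most $\eta$. The weighted sum of the first parts has bounded variance, and that of the second parts has $L^1$ norm at most $c\eta\log n$. Since $\eta$ is arbitrary, $W_n(k)/\log n\to k$ in probability. Thus $p_n^+\to0$.

*Underfitting.* Selecting $k<k^*$ requires $|\Pi_ny|^2\le K\alpha_n$ for FPE, and $|\Pi_ny|^2\le W_n(k^*)$ for APE. By the uniform integrability in Lemma 5.2,

$$\operatorname{pr}(|\Pi_n\epsilon|^2>nb_k/9)=o(1/n).$$

Outside this event, $|\Pi_ny|^2\ge nb_k/4$ for large $n$. This settles FPE. For APE we need $\operatorname{pr}\{W_n(k^*)>\eta n\}=o(1/n)$ for each $\eta>0$.

By the Cauchy–Schwarz inequality, $\langle u_t(k^*),\epsilon\rangle^2\le2\epsilon_t^2+ct^{-1}\sum_{s<t}\epsilon_s^2$. Consequently

$$W_n(k^*)\le c\sum_{s\le n}\epsilon_s^2/s.$$

The probability that $\epsilon_s^2>sn$ for some $s$ is at most

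$$\sum_{s\ge1}\operatorname{pr}(\epsilon_1^2>sn)\le n^{-1}E\epsilon_1^21_{\{\epsilon_1^2>n\}}=o(1/n).$$

The truncated sum $\sum_{s\le n}s^{-1}\epsilon_s^21_{\{\epsilon_s^2\le sn\}}$ has mean $O(\log n)$. Its variance is at most

$$E\Big\{\epsilon_1^4\sum_{s\ge\max(1,\epsilon_1^2/n)}s^{-2}\Big\}\le2E\{\epsilon_1^2\min(\epsilon_1^2,n)\}=o(n).$$

By Chebyshev's inequality, it exceeds any fixed positive multiple of $n$ with probability $o(1/n)$. Thus $np_n^-\to0$. □
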